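# CANONICAL POLYADIC DECOMPOSITION WITH FEW ORTHOGONALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Canonical Polyadic Decomposition (CPD) is unique under milder conditions when all columns of one factor matrix are mutually orthogonal. We ask how many of these orthogonality relations are needed. Consider complex $I_1\times I_2\times I_3$ tensors of rank $R$ with $(I_1-1)(I_2-1)<R\le\min(I_1I_2,I_3)$, and put $d=R-(I_1-1)(I_2-1)-1$. If fewer than $dR$ pairs of columns of the third factor are constrained to be orthogonal, then there are generically infinitely many constrained CPDs. We show that $dR$ suitable pairs leave finitely many when $R\le I_1I_2-2$. We also show that $dR+1$ suitable pairs give generic uniqueness when $I_1,I_2\ge3$ and $R\ge13d+9$, which covers the whole range of ranks if $I_1,I_2\ge26$. For large $I_1,I_2$ and $d\ge1$, any $(1+\varepsilon)dR$ or more pairs give generic uniqueness, provided that they are sparse and evenly spread over the columns. The results extend to higher-order tensors.

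**Key words.** higher-order tensor, polyadic decomposition, orthogonality, generic uniqueness, correlated sources, graph rigidity.

## 1. Introduction

A polyadic decomposition expresses a tensor $\mathcal X\in\mathbb C^{I_1\times I_2\times I_3}$ as a sum of rank-1 terms,

$$\mathcal X=\sum_{r=1}^R\mathbf a^{(1)}_r\circ\mathbf a^{(2)}_r\circ\mathbf a^{(3)}_r. \tag{1.1}$$

It is a CPD when $R$ is as small as possible. The vectors $\mathbf a^{(n)}_r$ form the factor matrices $\mathbf A^{(n)}\in\mathbb C^{I_n\times R}$. Two CPDs are regarded as equal if they have the same terms.

Sørensen, De Lathauwer, Comon, Icart and Deneire [13] showed that the CPD is unique for larger $R$ when $\mathbf A^{(3)}$ is constrained to be semi-unitary. In signal separation this constraint says that all $\binom R2$ pairs of sources are uncorrelated. If only some pairs are known to be uncorrelated, their result does not apply. This raises the question of how many pairs are needed, and whether it matters which.

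A *pattern* is a graph $G$ on $[R]=\{1,\dots,R\}$. We call (1.1) *$G$-orthogonal* if $\mathbf a^{(3)H}_r\mathbf a^{(3)}_s=0$ for every edge $rs$. The other inner products are unknown and unconstrained. We write $m$ for the number of edges and $\Delta$ for the largest degree. Except in sections 2.1, 5 and 6 we assume that $I_1,I_2\ge2$ and

$$(I_1-1)(I_2-1)<R\le\min(I_1I_2,I_3),\qquad d=R-(I_1-1)(I_2-1)-1. \tag{1.2}$$

For $I_1,I_2\ge3$, this is the range in which $\mathbf A^{(1)}\odot\mathbf A^{(2)}$ and $\mathbf A^{(3)}$ generically have full column rank but the unconstrained CPD is not unique.

Our first result is that the least number of pairs that generically leaves finitely many CPDs is exactly $dR$, for every format and every $R\le I_1I_2-2$ in (1.2) (Theorem 2.6).

The main result is that one more pair can give uniqueness. If $d=0$, any single pair suffices (Theorem 4.1). If $d\ge1$, $I_1,I_2\ge3$ and $R\ge13d+9$, we construct a pattern with $dR+1$ edges that gives generic uniqueness (Theorem 4.2). The least number of pairs is then $dR$ or $dR+1$; we do not decide which. For a $6\times6\times27$ tensor of rank 27, for example, 28 of the 351 pairs suffice and 26 never do. For $I_1=I_2=n\ge26$ and $R=n^2$, the number needed is about $2n^3$, out of about $n^4/2$.

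Third, the choice of the pairs matters little if they are sparse and evenly spread. For large $I_1,I_2$ and $d\ge1$, every pattern with $m\ge(1+\varepsilon)dR$, $\Delta=O(m/R)$ and $\Delta=o(R)$ gives generic uniqueness (Theorem 4.3 and Corollary 4.4).

The earlier results that we know concern the empty and the complete pattern, and are reviewed in section 2.1. The "partially orthogonal" tensors of [15] have several fully orthonormal factor matrices, which is a different notion. Our method borrows three ideas from graph rigidity. These are linearization at a generic point [1], the fact that two solutions for the same generic data have a common tangent space [6], and the deduction of uniqueness from rigidity that survives the deletion of vertices [14]. Rigidity methods have been applied to tensors in [7], where a hypergraph records the observed entries. Here all entries are observed, and the graph constrains a factor matrix.

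Section 2 treats finiteness. Section 3 develops the tools for the uniqueness theorems of section 4. Sections 5 and 6 discuss low-rank approximation and higher orders, and section 7 concludes.

**Notation.** The symbols $\otimes$, $\odot$, $(\cdot)^*$ and $(\cdot)^H$ denote the Kronecker product, Khatri-Rao product, conjugate and conjugate transpose. We put $I_{\min}=\min(I_1,I_2)$, $I_{\max}=\max(I_1,I_2)$ and

$$\mathbf U=[\mathbf u_1,\dots,\mathbf u_R]=\mathbf A^{(1)}\odot\mathbf A^{(2)},$$

so that (1.1) reads $\mathbf X_{(1)}=\mathbf U\mathbf A^{(3)T}$. The column space of $\mathbf U$ is $S$. For $W,F\subset[R]$ we write

$$S_W=\operatorname{span}\{\mathbf u_r:r\in W\},\qquad L(F)=\operatorname{span}\{\mathbf u_r:r\notin F\}.$$

The set of neighbors of $s$ in $G$ is $N(s)$. The graph $G-B$ is obtained by deleting all edges that meet $B$ and keeping all vertices.

## 2. Finiteness of the Number of Constrained CPDs

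### 2.1. Known conditions

We recall what is known for the two extreme patterns. These results are not used in the proofs.

THEOREM 2.1 ([5], [9, Corollary 1.7]). *Let $I_1,I_2\ge3$ and $I_{\max}\le R\le I_3$. The unconstrained complex CPD is generically unique if and only if $R\le(I_1-1)(I_2-1)$.*

THEOREM 2.2 ([13]). *If $R\le I_{\min}^2$ and $2R(R-1)\le I_{\max}^2(I_{\max}-1)^2$, then the CPD with semi-unitary $\mathbf A^{(3)}$ is generically unique.*

Corollary 2.10 of the preprint version of [13] states that full column rank of $\mathbf A^{(3)}$ is enough in Theorem 2.2. This is not correct: $(I_1,I_2,R)=(3,4,9)$ satisfies both inequalities and violates the bound of Theorem 2.1. Some orthogonality is therefore needed.

Theorem 2.2 rests on the observation that $\mathbf X_{(1)}\mathbf X_{(1)}^H$ represents a fourth-order tensor with $R$ rank-1 terms. For large formats, results on secant varieties [2, 12] give uniqueness of that decomposition for larger $R$. This reduction needs all $\binom R2$ relations, because each correlated pair contributes two further terms.

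### 2.2. Problem formulation

Put $\boldsymbol\Gamma=\mathbf A^{(3)T}\mathbf A^{(3)*}$. Let $\Theta$ be the set of triples $\theta=(\mathbf A^{(1)},\mathbf A^{(2)},\boldsymbol\Gamma)$ in which $\mathbf U$ has full column rank and $\boldsymbol\Gamma$ is positive definite and vanishes on the edges of $G$. It is an open semialgebraic subset of a real vector space. A property is *generic* if it holds outside a null subset of $\Theta$. Define

$$\Phi(\theta)=\mathbf U\boldsymbol\Gamma\mathbf U^H=\mathbf X_{(1)}\mathbf X_{(1)}^H .$$

For $\theta\in\Theta$, both $\mathbf X_{(1)}$ and $\mathcal X$ have rank $R$. Every $G$-orthogonal CPD of $\mathcal X$ therefore gives a point $\theta'\in\Theta$ with $\Phi(\theta')=\Phi(\theta)$, and it is determined by $\mathbf U'$. Conversely, let $\Phi(\theta')=\Phi(\theta)$. Then $\mathbf U=\mathbf U'\mathbf M$ and $\boldsymbol\Gamma'=\mathbf M\boldsymbol\Gamma\mathbf M^H$ for some $\mathbf M$, so $\mathbf X_{(1)}=\mathbf U'(\mathbf M\mathbf A^{(3)T})$ is a $G$-orthogonal CPD.

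We must thus study the fibers of $\Phi$. Each fiber is a union of *scaling orbits* of real dimension $4R$, obtained by scaling the columns of $\mathbf A^{(1)}$ and $\mathbf A^{(2)}$ and compensating in $\boldsymbol\Gamma$.

Let

$$T_r=S\cap\big(\mathbf a^{(1)}_r\otimes\mathbb C^{I_2}+\mathbb C^{I_1}\otimes\mathbf a^{(2)}_r\big).$$

Then $\dim T_r\ge R+(I_1+I_2-1)-I_1I_2=d+1$. A vector of $T_r$ is *trivial* if it is a multiple of $\mathbf u_r$. A *motion* of $\mathbf U$ is a matrix $\mathbf P\in\mathbb C^{R\times R}$ such that the $r$th column $\mathbf v_r$ of $\mathbf U\mathbf P$ lies in $T_r$ for all $r$. It is diagonal exactly when all $\mathbf v_r$ are trivial.

Suppose that $\dot{\mathbf U}\boldsymbol\Gamma\mathbf U^H+\mathbf U\dot{\boldsymbol\Gamma}\mathbf U^H+\mathbf U\boldsymbol\Gamma\dot{\mathbf U}^H=0$. Projecting on $S^\perp$ from the left shows that $\dot{\mathbf U}=\mathbf U\mathbf P$ for some $\mathbf P$. Then $\dot{\boldsymbol\Gamma}=-(\mathbf P\boldsymbol\Gamma+\boldsymbol\Gamma\mathbf P^H)$. The kernel of the derivative of $\Phi$ is therefore the solution space of

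$$\dot{\mathbf A}^{(1)}\odot\mathbf A^{(2)}+\mathbf A^{(1)}\odot\dot{\mathbf A}^{(2)}=\mathbf U\mathbf P \tag{2.1}$$

together with the equations

$$(\mathbf P\boldsymbol\Gamma+\boldsymbol\Gamma\mathbf P^H)_{rs}=0 \tag{2.2}$$

for the edges $rs$ of $G$.

DEFINITION 2.3. Let $H$ be a subgraph of $G$ and $K\subset[R]$. We call $H$ *$K$-rigid* if the following holds for generic $\theta\in\Theta$: a motion is diagonal whenever it satisfies (2.2) on the edges of $H$ and $\mathbf v_r$ is trivial for all $r\in K$. *Rigid* means $\emptyset$-rigid.

Here $\Theta$ is always the parameter set of $G$. It suffices to verify the condition at one point of $\Theta$. Indeed, the system is real-linear with coefficients polynomial in $\theta$, and its solutions with diagonal $\mathbf P$ always form a space of dimension $4R$. So the condition says that a polynomial matrix has the largest possible rank.

### 2.3. General position

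Let $Z$ be the cone of vectors $\mathbf a\otimes\mathbf b$ that lie in $S$. We use two classical facts.

*Bertini's theorem* [10, Lectures 17 and 18]. For a general $R$-dimensional subspace $S$, the intersection that defines $Z$ is transversal away from $0$. The cone $Z$ has dimension $d+1$ and spans $S$, and it is irreducible if $d\ge1$. Thus $T_r$ is generically the tangent space of $Z$ at $\mathbf u_r$, of dimension $d+1$. For $d\ge1$, we can choose a generic $\mathbf U$ by choosing a generic $S$ and then $R$ generic points of $Z$.

*The trisecant lemma* [4, Proposition 2.6]. Consider an irreducible complex projective variety of codimension $c$ that lies in no hyperplane. The span of at most $c$ general points of the variety meets it only in these points. For rank-1 matrices, $c=(I_1-1)(I_2-1)=R-d-1$.

LEMMA 2.4. *The following hold for generic $\mathbf U$.*

*(a) If $0\ne\mathbf U\mathbf x\in Z$ is not proportional to a column of $\mathbf U$, then $\mathbf x$ has at most $d$ zero entries.*

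*(b) Let $d\ge1$ and let $W,F\subset[R]$ be disjoint. Let $D$ be a subspace with $S_W\subset D\subset S$ that depends rationally on $S$ and $(\mathbf u_t)_{t\in W}$ only. If $|F|\ge\dim D-|W|$, then $D\cap L(F)=S_W$. In particular,*

$$T_t\cap L(F)=\mathbb C\mathbf u_t\qquad\text{if } t\notin F \text{ and } |F|\ge d. \tag{2.3}$$

*(c) If $R\le I_1I_2-2$, then $T_r\cap T_s=0$ for $r\ne s$.*

*Proof.* Part (a) is the trisecant lemma.

For (b), fix $S$ and $(\mathbf u_t)_{t\in W}$, and choose the $\mathbf u_r$ with $r\notin W\cup F$ one at a time. There are at most $R-\dim D$ of them. Since $Z$ is irreducible and spans $S$, they are linearly independent modulo $D$. This gives the claim.

For (c), let $E=\operatorname{span}(\mathbf a^{(1)}_r,\mathbf a^{(1)}_s)\otimes\operatorname{span}(\mathbf a^{(2)}_r,\mathbf a^{(2)}_s)$. The other $R-2\le I_1I_2-4$ columns of $\mathbf U$ are independent modulo $E$, so $S\cap E=\operatorname{span}(\mathbf u_r,\mathbf u_s)$. But $T_r\cap T_s$ lies in $S$ and in $\operatorname{span}(\mathbf a^{(1)}_r\otimes\mathbf a^{(2)}_s,\mathbf a^{(1)}_s\otimes\mathbf a^{(2)}_r)$, which is a complement of $S\cap E$ in $E$. □

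The next lemma says that, for generic data, all solutions are generic.

LEMMA 2.5. *Let $G$ be rigid. There is an open semialgebraic set $\Theta_1\subset\Theta$ with null complement such that:*

*(i) $\Theta_1$ is a union of fibers of $\Phi$, and $\Phi$ is a submersion of $\Theta_1$ onto a manifold of dimension $\nu=\dim\Theta-4R$;*

*(ii) Lemma 2.4(a), and the condition of Definition 2.3 for every $K$ and every $K$-rigid $H$, hold at all points of $\Theta_1$.*

*Proof.* The finitely many conditions in (ii) hold on a dense open semialgebraic set $\Theta_0$ that is a union of scaling orbits. On $\Theta_0$ the map $\Phi$ has rank $\nu$. Since $\Phi$ is constant on orbits, $\dim\Phi(\Theta\setminus\Theta_0)<\nu$.

By semialgebraic stratification [3], we can remove from $\Phi(\Theta)$ a relatively closed semialgebraic set of dimension less than $\nu$, containing $\Phi(\Theta\setminus\Theta_0)$, so that the remainder $\mathcal M$ is a $\nu$-dimensional manifold. Put $\Theta_1=\Phi^{-1}(\mathcal M)\subset\Theta_0$. Its complement has no interior, because $\Phi$ has rank $\nu$ on a dense set. Being semialgebraic, the complement is null. □

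### 2.4. The threshold for finiteness

THEOREM 2.6. *Assume (1.2).*

*(i) If $m<dR$, then generically $\mathcal X$ has infinitely many $G$-orthogonal CPDs.*

*(ii) If $R\le I_1I_2-2$, then there is a pattern $G$ with $m=dR$ for which generically $\mathcal X$ has only finitely many $G$-orthogonal CPDs.*

*Proof.* (i) The solutions of (2.1) form a space of complex dimension at least $(d+2)R$, and (2.2) imposes $2m$ real conditions. The kernel of the derivative of $\Phi$ thus has dimension greater than $4R$. By the constant rank theorem, so does the fiber through a generic point. That fiber contains infinitely many orbits.

(ii) It suffices to find a rigid pattern. By Lemma 2.5, a generic fiber is then a semialgebraic manifold of dimension $4R$, and hence a finite union of orbits. For $d=0$ the empty pattern is rigid, so let $d\ge1$.

By Lemma 2.4(c), $R\ge2d+2$. Take disjoint sets $V_1=\{1,\dots,d+1\}$ and $V_2$, each of size $d+1$. Join all pairs in $V=V_1\cup V_2$, except those of a perfect matching between $V_1$ and $V_2$. Join each remaining vertex to $d$ vertices of $V$. This gives $dR$ edges.

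Take $\boldsymbol\Gamma=\mathbf I_R$, so that (2.2) reads $p_{rs}+p_{sr}^*=0$. If $\mathbf v_s$ is trivial for all $s\in V$, then (2.3) shows that the other $\mathbf v_s$ are trivial too.

To treat $V$, let $\tilde{\mathbf U}$ be a second Khatri-Rao product, independent of $\mathbf U$. Consider the complex-linear system

$$p_{rs}+q_{sr}=0\qquad\text{for all ordered adjacent pairs } (r,s) \text{ in } V. \tag{2.4}$$

Its unknowns are the columns, indexed by $V$, of a motion $\mathbf P$ of $\mathbf U$ and a motion $\mathbf Q$ of $\tilde{\mathbf U}$. We will find one pair $(\mathbf U,\tilde{\mathbf U})$ for which all solutions are trivial. The same then holds for generic pairs. It also holds for generic pairs $(\mathbf U,\mathbf U^*)$, since these are Zariski dense. Taking $\mathbf Q=\mathbf P^*$ then finishes the proof.

Start with generic $\mathbf U$ and $\tilde{\mathbf U}$, and choose a basis $\mathbf u_1,\mathbf z_2,\dots,\mathbf z_{d+1}$ of $T_1$. For $2\le r\le d+1$, replace $\mathbf u_r$ by a point $\mathbf u_1+\tau\mathbf z_r+O(\tau^2)$ of $Z$. By (2.3), $S=T_1\oplus L(V_1)$, so we still have a basis of $S$ for small $\tau\ne0$. Let $(\xi_r)$ be the dual basis, so that $p_{rs}=\xi_r(\mathbf v_s)$. As $\tau\to0$:

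- $T_s\to T_1$ for $s\in V_1$.
- For $r\in V_2$, the functional $\xi_r$ converges, and its limit vanishes on $T_1$.
- For $r\in V_1$, the functional $\tau\xi_r$ converges. On $T_1$ the limits are the coordinates along $\mathbf z_2,\dots,\mathbf z_{d+1}$ and, for $r=1$, minus their sum. Any $d$ of them have common kernel $\mathbb C\mathbf u_1$ in $T_1$.

Multiply the equations with $r\in V_1$ by $\tau$, and absorb this factor in column $r$ of $\mathbf Q$, which occurs in no other equation. The system now has a limit, which we solve in four steps.

1. The equations with $r\in V_2$, $s\in V_1$ give $q_{sr}=0$ for $d$ values of $s$. By (2.3), the columns of $\mathbf Q$ indexed by $V_2$ are trivial.
2. The equations with $r,s\in V_2$ now give $\mathbf v_s\in T_1+\mathbb C\mathbf u_s+L(V)$. Lemma 2.4(b) and (c), with $W=\{1,s\}$ and $D=T_1\oplus T_s$, show that $\mathbf v_s$ is trivial.
3. The equations with $r\in V_1$, $s\in V_2$ show, as in step 1, that the columns of $\mathbf Q$ indexed by $V_1$ are trivial.
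4. The equations with $r,s\in V_1$ give $\mathbf v_s\in\mathbb C\mathbf u_1$.

The limit system has a solution space of the least possible dimension. Hence so does the system for small $\tau\ne0$. □

## 3. From Rigidity to Uniqueness

### 3.1. Conditions for rigidity

Equation (2.2) couples $\mathbf P$ with its conjugate. The coupling disappears when the terms of the CPD have very different magnitudes.

LEMMA 3.1. *Let $H$ be a subgraph of $G$ and $K\subset[R]$. Order the vertices, and let $N^-(s)$ be the set of neighbors of $s$ in $H$ that precede $s$. Let $\boldsymbol\Lambda\in\mathbb C^{R\times R}$ satisfy $\lambda_{ts}=0$ whenever $t\in N(s)$. Suppose that, for generic $\mathbf U$, the conditions*

$$\sum_t\lambda_{ts}\mathbf v_t\in L(N^-(s)),\qquad s\in[R], \tag{3.1}$$

*on vectors $\mathbf v_t\in T_t$, with $\mathbf v_t$ trivial for $t\in K$, force all $\mathbf v_t$ to be trivial. Then $H$ is $K$-rigid.*

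*Proof.* Fix such a $\mathbf U$ and number the vertices in the given order. Diagonal motions satisfy all equations involved, so we consider only motions with zero diagonal and with zero columns at $K$.

Condition (3.1) says that $(\mathbf P\boldsymbol\Lambda)_{rs}=0$ for $r\in N^-(s)$. Injectivity of this system is a Zariski open condition on $\boldsymbol\Lambda$. Among the complex matrices that vanish on the edges of $G$, the positive definite ones are Zariski dense. So we may replace $\boldsymbol\Lambda$ by a positive definite $\boldsymbol\Gamma$ with this zero pattern.

Put $\mathbf D=\operatorname{diag}(\tau,\dots,\tau^R)$ with $\tau>0$, and $\hat{\mathbf P}=\mathbf P\mathbf D$, which is again a motion. For the Gram matrix $\mathbf D\boldsymbol\Gamma\mathbf D$, equation (2.2) with $r<s$ reads

$$(\hat{\mathbf P}\boldsymbol\Gamma)_{rs}+\tau^{r-s}(\boldsymbol\Gamma\hat{\mathbf P}^H)_{rs}=0.$$

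This real-linear system is injective for large $\tau$. □

Thus each vertex $s$ may *test* one linear combination of the $\mathbf v_t$ with $t\notin N(s)$, and we are free to choose the combination. Two combinations are enough for a whole group of vertices.

LEMMA 3.2. *Let $d\ge1$, and let $W\subset[R]$ have size $g\le I_{\min}$. Let $(\alpha_t,\beta_t)$, $t\in W$, be nonzero and pairwise nonproportional. Let $e\in[0,gd]$ be the generic value of $\dim(S_W+\sum_t\alpha_tT_t)-g$. Let $F_1,F_2\subset[R]\setminus W$ satisfy $|F_1|\ge e$ and $|F_2|\ge gd-e$. Then, for generic $\mathbf U$, vectors $\mathbf v_t\in T_t$ with*

$$\sum_{t\in W}\alpha_t\mathbf v_t\in L(F_1),\qquad\sum_{t\in W}\beta_t\mathbf v_t\in L(F_2)$$

*are all trivial.*

*Proof.* By Lemma 2.4(b), the first sum lies in $S_W$. The tuples $(\mathbf v_t)$ with this property form a space of dimension $g+gd-e$, which contains the $g$-dimensional space of trivial tuples. Their second sums, together with $S_W$, therefore span a space of dimension at most $g+gd-e$. By Lemma 2.4(b) again, the second sum lies in $S_W$.

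Extend $(\mathbf a^{(1)}_t)_{t\in W}$ and $(\mathbf a^{(2)}_t)_{t\in W}$ to bases. In these bases $\mathbf v_t$ is a matrix supported on row $t$ and column $t$, and both sums are diagonal. An off-diagonal position is shared by at most two of the $\mathbf v_t$. The assumption on the coefficients forces their entries at that position to vanish. □

### 3.2. Recovering one term at a time

Let $G$ be rigid. A vertex $t$ is *recovered* if $\mathbf u'_t$ is proportional to some column of $\mathbf U$ whenever $\theta,\theta'\in\Theta_1$ and $\Phi(\theta)=\Phi(\theta')$. If every vertex is recovered, then the $G$-orthogonal CPD is generically unique.

LEMMA 3.3. *Let $G$ be rigid and let $K$ be a set of recovered vertices. Let $\theta,\theta'\in\Theta_1$ satisfy $\Phi(\theta)=\Phi(\theta')$, and suppose that*

$$\mathbf U\mathbf x=\mathbf u'_t,\qquad\mathbf U\mathbf y\in\operatorname{span}\{\mathbf u'_s:s\notin N(t)\}. \tag{3.2}$$

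*Then there is a motion $\mathbf P$ of $\mathbf U$, with $\mathbf v_r$ trivial for $r\in K$, such that*

$$(\mathbf P\boldsymbol\Gamma+\boldsymbol\Gamma\mathbf P^H)_{rs}=y_rx_s^*+x_ry_s^*\qquad\text{for every edge } rs \text{ of } G. \tag{3.3}$$

*Proof.* Write $\mathbf U\mathbf y=\mathbf U'\mathbf y'$, and let $\mathbf e_t$ be the $t$th unit vector. By (3.2), the matrix $\mathbf y'\mathbf e_t^T+\mathbf e_t\mathbf y'^H$ vanishes on the edges. Add $\tau$ times this matrix to $\boldsymbol\Gamma'$ and keep $\mathbf U'$ fixed. For small real $\tau$ this gives a curve $\theta'(\tau)$ in $\Theta_1$.

Since $\Phi$ is a submersion, there is a smooth curve $\theta(\tau)$ in $\Theta_1$ through $\theta$ with

$$\Phi(\theta(\tau))=\Phi(\theta'(\tau))=\Phi(\theta)+\tau\,\mathbf U(\mathbf y\mathbf x^H+\mathbf x\mathbf y^H)\mathbf U^H. \tag{3.4}$$

The column space remains $S$, so $\dot{\mathbf U}(0)=\mathbf U\mathbf P$ for a motion $\mathbf P$. For $r\in K$, the vector $\mathbf u_r(\tau)$ is proportional to a column of the fixed matrix $\mathbf U'$. By continuity its direction is constant, so $\mathbf v_r$ is trivial. Differentiating (3.4) gives (3.3), because $\dot{\boldsymbol\Gamma}(0)$ vanishes on the edges. □

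PROPOSITION 3.4. *Let $G$ be rigid, let $K$ be a set of recovered vertices, and let $t\in[R]$. Suppose that for every set $F$ of $d$ vertices there is a set $B\subset[R]$ such that:*

*(i) $|B|>|N(t)|$;*

*(ii) every vertex of $B$ has a neighbor outside $B\cup F$;*

*(iii) $G-B$ is $K$-rigid.*

*Then $t$ is recovered.*

*Proof.* Suppose that $\mathbf u'_t=\mathbf U\mathbf x$ is not proportional to a column of $\mathbf U$. By Lemma 2.4(a), the zero entries of $\mathbf x$ lie in a set $F$ of size $d$. Take the corresponding $B$.

The second condition in (3.2) consists of $|N(t)|$ linear equations on $\mathbf y$. By (i) it has a solution $\mathbf y\ne0$ supported on $B$. The right-hand side of (3.3) then vanishes on the edges of $G-B$. By (iii), $\mathbf P$ is diagonal, so both sides of (3.3) vanish on all edges of $G$.

Now choose $r\in B$ with $y_r\ne0$, and a neighbor $s\notin B\cup F$ of $r$. On the edge $rs$ the right-hand side equals $y_rx_s^*\ne0$. This is a contradiction. □

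## 4. Uniqueness with Few Orthogonal Pairs

### 4.1. Patterns with $dR+1$ pairs

THEOREM 4.1. *If $R=(I_1-1)(I_2-1)+1\le I_3$, then the $G$-orthogonal CPD is generically unique for every pattern with at least one edge.*

*Proof.* Here $d=0$. Generically all motions are diagonal, so every subgraph of $G$ is rigid. Suppose that $\mathbf u'_t=\mathbf U\mathbf x$ is not proportional to a column of $\mathbf U$. By Lemma 2.4(a), $\mathbf x$ has no zero entry. But Lemma 3.3 with $\mathbf y=\mathbf x$ gives $x_rx_s^*=0$ on an edge. □

THEOREM 4.2. *Assume (1.2), $I_1,I_2\ge3$, $d\ge1$ and*

$$R\ge13d+9. \tag{4.1}$$

*Then there is a pattern $G$ with exactly $dR+1$ edges for which the $G$-orthogonal CPD is generically unique. Condition (4.1) holds for all ranks in (1.2) if $I_1,I_2\ge26$.*

*Proof.* We have $d\le I_1+I_2-2$ and $R-d=(I_1-1)(I_2-1)+1$. Hence (4.1) follows from $(I_1-13)(I_2-13)\ge152$, which proves the last statement.

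*The pattern.* Let $e$ be the number in Lemma 3.2 for three vertices with coefficients $(1,1),(1,0),(0,1)$. It satisfies $d\le e\le2d$, and it equals $2d$ when $R\le I_1I_2-2$. Put $h=2d+1$ and $b=R-6h-2$. By (4.1), $b\ge d+1$.

Take $h$ *hubs*, indexed modulo $h$. Every edge joins a hub to a vertex of one of the following kinds.

| Kind | Number | Neighboring hubs |
|---|---|---|
| isolated vertices $w_1,w_2$ | $2$ | none |
| leaves $\ell_i$ | $h$ | $i$ |
| guards $t'$, where $t$ is hub $i$ or leaf $\ell_i$ | $2h$ | $i+1,\dots,i+e$ |
| guards $t''$, for the same $t$ | $2h$ | $i+1,\dots,i+3d-e$ |
| fillers $f_j$, $1\le j\le b$ | $b$ | $j+1,\dots,j+d$ |

There are $R$ vertices and $h+6dh+db=dR+1$ edges. Guards have degree at most $2d<h$, so no vertex is adjacent to its own guards.

*Rigidity.* Apply Lemma 3.1 with the hubs first in the order. We use three kinds of tests.

(T1) A filler $f$ tests $\mathbf v_f$. By (2.3), $\mathbf v_f$ is trivial.

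(T2) The guards $t'$ and $t''$ test $\mathbf v_t+\mathbf v_{t'}$ and $\mathbf v_t+\mathbf v_{t''}$, respectively. By Lemma 3.2, all three vectors are trivial.

(T3) Any $d$ leaves test $\mathbf v_{w_1}$, and $d$ other leaves test $\mathbf v_{w_2}$. The leaves have distinct neighbors, so both vectors are trivial by (2.3).

One leaf is not used. Hence $G-\{\ell\}$ is rigid for every leaf $\ell$, and so is $G$.

*Recovery.* Given a set $F$ of $d$ vertices, call a vertex *free* if it is not a hub and has a neighbor outside $F$. Every set $B$ of free vertices satisfies condition (ii) of Proposition 3.4.

At least $d+1$ leaves are free. A filler fails to be free only if its set of neighbors equals $F$. So at least $b-\lceil b/h\rceil\ge d$ fillers are free. Call the guards of one kind *long* and those of the other kind *short*, so that the long ones have degree at least $3d/2$. All long guards are free, and so are all but at most one of the short guards of the leaves.

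We apply Proposition 3.4 four times.

1. Take $K=\emptyset$, and let $B$ consist of one free leaf. This recovers $w_1$ and $w_2$.
2. Take $K=\{w_1,w_2\}$. The tests (T3) are no longer needed, so $B$ may consist of all free leaves. Then $|B|>d$, which recovers the leaves and the fillers.
3. Add the leaves and the fillers to $K$. The tests (T1) are no longer needed, so $B$ may consist of all free leaves and free fillers. Then $|B|>2d$, which recovers the guards.
4. Let $K$ consist of all vertices except the hubs. Let the short guard of each hub $i$ test $\mathbf v_i$. Its degree is at least $d$, so by (2.3) no other test is needed. Let $B$ consist of all free vertices except these $h$ guards.

In step 4,

$$|B|\ge(d+1)+2h+(h-1)+b-\lceil b/h\rceil=7d+3+b-\lceil b/h\rceil.$$

A hub has degree at most $1+6d+d\lceil b/h\rceil$. This is less than $|B|$, because $(d+1)\lceil b/h\rceil\le b+d+1$. So the hubs are recovered as well. □

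### 4.2. Evenly spread patterns

The next condition involves only the number of edges and the largest degree.

THEOREM 4.3. *Assume (1.2) and $d\ge1$. Suppose that*

$$m\ \ge\ (1+\eta)\,dR+\frac{2\Delta R}{g}+\frac{4g\Delta^2}{\eta} \tag{4.2}$$

*for some integer $1\le g\le I_{\min}$ and some $0<\eta\le1$. Then the $G$-orthogonal CPD is generically unique.*

*Proof.* Note that $\Delta\ge2m/R>2d$, so $\Delta\ge3$. We first show that $H=G-B$ is rigid for every set $B$ of $\Delta+1$ vertices. This implies that $G$ is rigid.

Order the vertices arbitrarily, and call $|N^-(s)|$ the *weight* of $s$. The total weight is the number of edges of $H$, which is at least $m-\Delta(\Delta+1)$.

Split $[R]$ into $\lceil R/g\rceil$ groups $W$ of size at most $g$, and choose coefficients for each group as in Lemma 3.2. Each group has two *demands*, namely $e$ and $|W|d-e$. All demands together add up to $dR$.

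For each demand $k$ of each group $W$ in turn, we select a *batch* of vertices. Let $C$ be the union of the sets $N^-(s)$ over the current batch. While $|C|<k$, add a vertex $s$ of positive weight such that:

(a) $s$ has not been selected before, in any batch;

(b) $s$ has no neighbor in $W$ in the graph $G$;

(c) $|N^-(s)\cap C|\le\eta\,|N^-(s)\setminus C|$.

We check that such a vertex always exists. By (c), a batch for demand $k$ has weight at most $(1+\eta)k+\Delta$. The vertices that violate (a) therefore have total weight less than $(1+\eta)dR+2\Delta R/g+2\Delta$. Those that violate (b) have total weight at most $g\Delta^2$. Those that violate (c) have total weight at most

$$(1+\eta^{-1})\sum_s|N^-(s)\cap C|\le\frac2\eta\,gd\Delta\le\frac{g\Delta^2}{\eta}.$$

Since $\Delta(\Delta+1)+2\Delta\le2\Delta^2$, condition (4.2) shows that these three amounts add up to less than the total weight. So the selection can be completed.

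Let every vertex of the first batch of $W$ test $\sum_{t\in W}\alpha_t\mathbf v_t$, and every vertex of the second batch test $\sum_{t\in W}\beta_t\mathbf v_t$. By (b) these tests are allowed, and $C\cap W=\emptyset$. A batch forces its combination into $\bigcap_sL(N^-(s))=L(C)$. Lemmas 3.2 and 3.1 show that $H$ is rigid.

Finally, let $F$ be a set of $d$ vertices. Since $m\ge4\Delta^2>d\Delta+2\Delta^2$, we can greedily choose $\Delta+1$ disjoint edges that avoid $F$. Let $B$ consist of one endpoint of each. Proposition 3.4 with $K=\emptyset$ now recovers every vertex. □

COROLLARY 4.4. *For every $\varepsilon\in(0,1]$ and $\kappa\ge1$ there is a constant $c>0$ with the following property. Assume (1.2), $d\ge1$ and $I_{\min}\ge1/c$. Then every pattern with*

$$m\ge(1+\varepsilon)dR,\qquad\Delta\le\kappa\,\frac{2m}R,\qquad\Delta\le cR$$

*makes the CPD generically unique.*

*Proof.* Take $\eta=\varepsilon/2$, $g=\lceil32\kappa/\varepsilon\rceil$ and $c=\varepsilon^2/(128g\kappa)$. The three terms on the right of (4.2) are at most $(1-\varepsilon/4)m$, $\varepsilon m/8$ and $\varepsilon m/8$. □

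Since $d/R\le2/I_{\min}$, the last condition on $\Delta$ is automatic for large formats when $m=O(dR)$. As an example, let each column of $\mathbf A^{(3)}$ be orthogonal to its $k$ cyclic successors. For $k<d$ there are generically infinitely many constrained CPDs. For $k=\lceil(1+\varepsilon)d\rceil$ and $I_{\min}$ large in terms of $\varepsilon$, there is generically only one.

## 5. Low-Rank Approximation

A second benefit of a semi-unitary factor is that the best least-squares approximation always exists [11, 13]. The standard example of a nonclosed rank set [8] shows that this property needs every pair.

PROPOSITION 5.1. *Let $I_1,I_2\ge2$ and $2\le R\le\min(I_1I_2-2,I_3)$. If $G$ is not complete, then some tensor has no best approximation by a $G$-orthogonal decomposition with $R$ terms.*

*Proof.* Suppose that $12$ is not an edge. Put $\mathbf w_1=\mathbf e_1\otimes\mathbf e_1$ and $\mathbf w_2=\mathbf e_1\otimes\mathbf e_2+\mathbf e_2\otimes\mathbf e_1$. Let $\mathbf w_3,\dots,\mathbf w_R$ be distinct vectors $\mathbf e_i\otimes\mathbf e_j$ with $\max(i,j)>2$. Then $\mathbf X_{(1)}=\sum_r\mathbf w_r\mathbf e_r^T$ is the limit, as $\tau\to0$, of the $G$-orthogonal decompositions

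$$\mathbf w_1(\mathbf e_1-\tau^{-1}\mathbf e_2)^T+\tau^{-1}\big((\mathbf e_1+\tau\mathbf e_2)\otimes(\mathbf e_1+\tau\mathbf e_2)\big)\mathbf e_2^T+\sum_{r\ge3}\mathbf w_r\mathbf e_r^T .$$

Viewed as a matrix, $\sum_rc_r\mathbf w_r$ has leading $2\times2$ minor $-c_2^2$. So the $R$-dimensional column space of $\mathbf X_{(1)}$ is not spanned by rank-1 matrices. Hence $\mathcal X$ has rank greater than $R$, and the infimum $0$ is not attained. □

## 6. Extension to $N$th-Order Tensors

Let $\mathcal X\in\mathbb C^{I_1\times\cdots\times I_N}$ with all $I_n\ge2$, and impose the pattern on $\mathbf A^{(N)}$. Put $\mathbf U=\mathbf A^{(1)}\odot\cdots\odot\mathbf A^{(N-1)}$ and

$$d=R-\prod_{n<N}I_n+\sum_{n<N}(I_n-1).$$

Split the first $N-1$ modes into two nonempty groups, and let $J_1,J_2$ be the products of the dimensions in each group.

THEOREM 6.1. *Assume $d\ge0$ and $R\le\min(J_1J_2,I_N)$ in place of (1.2). Then Theorems 2.6 and 4.3, Corollary 4.4 and the first assertion of Theorem 4.2 hold with this $d$ and with $J_1,J_2$ in place of $I_1,I_2$. If $d=0$, every nonempty pattern gives generic uniqueness.*

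*Proof.* Define $Z$ and $T_r$ from the cone of rank-1 tensors of order $N-1$ and its tangent spaces. This cone has codimension $R-d-1$, so Bertini's theorem and the trisecant lemma apply as before.

Write $\mathbf u_r=\mathbf a_r\otimes\mathbf b_r$ according to the two groups of modes. Then $T_r\subset\mathbf a_r\otimes\mathbb C^{J_2}+\mathbb C^{J_1}\otimes\mathbf b_r$. Generically, any set of at most $\min(J_1,J_2)$ of the $\mathbf a_r$, or of the $\mathbf b_r$, is independent. These are the only properties of rank-1 matrices used in Lemmas 2.4(c) and 3.2, apart from the fact that they span the whole space.

The scaling orbits now have real dimension $2(N-1)R$, and the solutions of the analogue of (2.1) form a space of complex dimension at least $(d+N-1)R$. The rest of the proofs is unchanged. □

For $n\times n\times n\times I_4$ tensors, condition (4.1) holds for all $R\le n^3$ with $d\ge1$ as soon as $n\ge6$.

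## 7. Conclusion

Beyond the unconstrained uniqueness bound, a complex CPD can be made generically unique by a small part of the relations in the semi-unitary constraint. In the range (1.2), fewer than $dR$ orthogonal pairs never suffice. Under the conditions of Theorems 4.1 and 4.2, $dR+1$ suitable pairs do. For sparse and evenly spread patterns in large formats, the threshold is $dR$ up to a factor $1+o(1)$.

We have not determined whether exactly $dR$ pairs can give generic uniqueness when $d\ge1$, or whether (4.1) can be removed. Real tensors, and general patterns that are dense or very irregular, also remain to be treated.
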